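# A Short Proof of Asymptotic Normality for Information-Maximizing Designs, at Almost Every Parameter

Claude

*Autonomous unpublished manuscript*

**We study the design that chooses each input to maximize the mutual information between the next response and an unknown parameter. Paninski (2005) stated that the resulting posterior is asymptotically normal, with D-optimal covariance. He assumed a compact, identifiable, uniformly smooth model with nondegenerate information, and a prior with a positive continuous density near the true parameter. Under these hypotheses we give a short, self-contained proof for prior-almost every true parameter, and also for every true parameter at which the posterior is consistent. The restriction cannot be dropped: an example with five coins meets all of the hypotheses and has an inconsistent posterior, so the statement as printed is false. Our proof therefore covers exactly the cases in which that statement is true.**

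## 1 Introduction

An experimenter who controls the input to a system can use past responses to decide what to try next. Let $p(y|x,\theta)$ be the density of the response $y$ to an input $x\in X$ when the parameter is $\theta\in\Theta$. Let $p_0$ be a prior and $p_n$ the posterior after $n$ trials. If our beliefs are described by a distribution $q$, the information that input $x$ is expected to yield is

$$G(x,q)=\iint p(y|x,\theta)\log\frac{p(y|x,\theta)}{\int p(y|x,\theta')\,dq(\theta')}\,dy\,dq(\theta).$$

The information-maximization strategy takes $x_{n+1}$ to maximize $G(x,p_n)$. The criterion is due to Lindley (1956) and has been used in machine learning (MacKay, 1992) and psychophysics (Kontsevich & Tyler, 1999). How quickly does the posterior concentrate under this rule?

Paninski (2005, theorem 1) proposed that it becomes gaussian, with precision $N$ times the average Fisher information matrix of largest determinant. His proofs are sketches. The only complete treatment we know is that of Kujala (2016), who establishes consistency for prior-almost every true parameter. Kujala develops a normal approximation along the trials at which the observed information is well conditioned, then builds a theory of asymptotic proportions and uses it to find the limiting covariance and entropy. He also allows approximate maximization and observation costs, which we do not consider. Rules that insert a point estimate into the Fisher information form a related literature, descending from Wynn (1970); see Pronzato (2010), Freise, Gaffke, and Schwabe (2021), and Li and Zhao (2024).

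Two things make the problem hard. The accumulated information might be nearly singular, so a gaussian approximation cannot be assumed at the outset. Also, the posterior mass far from the truth need not decay exponentially (Paninski, 2005, section A.2), so it can influence the choice of inputs indefinitely. We handle the first difficulty with one integration by parts, which is valid for singular information, and the second with a counting argument. We need no entropy estimates, no third moments, and no preliminary eigenvalue bound. The gaussian approximation enters only at the end.

Several ingredients are borrowed. Kujala (2016) introduced convergence on most trials to this problem, and our lemma 2 and equation A.11 are versions of his lemmas 2.1 and 3.1. The martingale route to almost-everywhere consistency is that of Doob (1949) and Kujala. Tracking the growth of a determinant is Wynn's method. The integration by parts is familiar from Stein's identity and the van Trees inequality (Gill & Levit, 1995), and the counting argument is in the spirit of Russo and Van Roy (2013).

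Section 2 states the results, and section 3 applies them to threshold estimation. Section 4 gives the counterexample, which appears to be new. The proofs are in appendix A.

## 2 Results

Responses are generated by a fixed parameter $\theta_0$. We assume that the maximum of $G(\cdot,p_n)$ is attained, and we allow any measurable, possibly randomized, rule for ties. (Paninski ensures attainment through a compactness condition on the family of log likelihoods. We have no other use for that condition.) Write

$$D(\theta|x)=\int p(y|x,\theta_0)\log\frac{p(y|x,\theta_0)}{p(y|x,\theta)}\,dy.$$

The posterior is *consistent* if $p_N(U)\to1$ for every neighborhood $U$ of $\theta_0$.

**Lemma 1 (Consistency).** *Suppose that:*

1. *$(\Theta,\rho)$ is a compact metric space.*
2. *$|\log p(y|x,\theta)-\log p(y|x,\theta')|\le L\rho(\theta,\theta')$ for all $x,y,\theta,\theta'$.*
3. *Every neighborhood of $\theta_0$ has positive prior mass.*
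4. *$\sup_xD(\theta|x)>0$ for each $\theta\ne\theta_0$.*

*Then the posterior is almost surely consistent in each of the following cases:*

*(a) $\theta_0$ lies outside a $p_0$-null set that depends only on the model, the prior, and the rule for ties.*

*(b) $\inf_xD(\theta|x)>0$ for each $\theta\ne\theta_0$.*

Let $I(x)$ be the Fisher information matrix of input $x$ at $\theta_0$, let $K$ be the closed convex hull of these matrices, and put

$$M_N=\frac1N\sum_{i=1}^NI(x_i)\in K.$$

**Theorem 1 (Asymptotic normality).** *In addition to conditions 1 to 4, suppose that:*

5. *A chart identifies a neighborhood of $\theta_0$ with an open subset of $\mathbb R^d$.*
6. *In this chart $\log p(y|x,\theta)$ is uniformly $C^2$ in $\theta$: its gradient and Hessian are bounded, and its Hessian is continuous at $\theta_0$, uniformly in $x$ and $y$.*
7. *Near $\theta_0$ the prior has a density $\pi$, which is continuous and positive at $\theta_0$.*
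8. *$K$ contains a nonsingular matrix.*

*Then the determinant has a unique maximizer $M_*$ on $K$. Put $\sigma_N^2=(NM_*)^{-1}$. If the posterior is consistent in probability, there are random vectors $\mu_N$ such that*

$$M_N\to M_*\quad\text{and}\quad\|p_N-\mathcal N(\mu_N,\sigma_N^2)\|_{TV}\to0\tag{2.1}$$

*in probability, and*

$$\sqrt N(\mu_N-\theta_0)\Rightarrow\mathcal N(0,M_*^{-1}).\tag{2.2}$$

*If the posterior is almost surely consistent, the limits in 2.1 hold almost surely. In particular, conditions 1 to 8 imply all of these conclusions in cases (a) and (b) of lemma 1.*

Conditions 1 to 8 are Paninski's, with the uniformity in conditions 2 and 6 written out. The variation distance is computed in the chart, and any mass outside the chart counts in full.

Paninski asserts consistency and asymptotic normality at every $\theta_0$ that meets the conditions. We do not prove that assertion, and section 4 shows that it is false. Nothing true in it is lost, however. Statements 2.1 and 2.2 themselves imply consistency in probability, so theorem 1 proves his conclusion at every $\theta_0$ for which it holds.

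The proof is easy to summarize. Choose coordinates in which $M_*=\mathrm{Id}$, and let $T_n$ be the covariance of the posterior near $\theta_0$, scaled to have trace one. On most trials, approximately,

$$M_nT_n\ \text{is a multiple of Id},\qquad \operatorname{tr}\big(T_nI(x_{n+1})\big)\ge1.$$

The first relation comes from integration by parts and the second from the choice of $x_{n+1}$. Together they force a regularized version of $(\det M_n)^{1/d}$ up to its maximum.

## 3 Application

Consider a binary psychometric model with $p(1|x,\theta)=f(x-\theta)$, where $x$ and $\theta$ range over compact intervals. Let $f$ be $C^2$, with $0<f<1$ and $f'>0$, and let the prior have a positive continuous density. Every input then distinguishes every pair of thresholds, and compactness gives case (b) of lemma 1. Theorem 1 thus applies at every interior $\theta_0$, with

$$\frac1{N\sigma_N^2}=\max_x\frac{f'(x-\theta_0)^2}{f(x-\theta_0)\big(1-f(x-\theta_0)\big)}.$$

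## 4 A Negative Example

Take five independent coins with biases $\theta\in\Theta=[\frac14,\frac34]^5$. Input 1 flips coins 1 to 4. Input 2 flips coin 5, padded with three fair flips so that the response space is the same. The prior is

$$p_0=\alpha\,\mathrm{Unif}(\Theta)+(1-\alpha)\,\mathrm{Unif}(W),\qquad W=\{(t,\tfrac12,\tfrac12,\tfrac12,\tfrac34):\tfrac14\le t\le\tfrac34\},$$

with $0<\alpha<1$. In truth all five coins are fair. The segment $W$ is at positive distance from $\theta_0$, and $I(1)+I(2)=4\,\mathrm{Id}$, so conditions 1 to 8 hold. Paninski's compactness condition also holds, because $X$ is finite.

**Proposition 1.** *In this model, with probability tending to one as $\alpha\to0$, input 2 is never chosen and $p_N(W)\to1$.*

**Proof.** Generate in advance the responses to repeated use of input 1, and let $p_n$ for now be the posterior given the first $n$ of them. Let $s_j$ count the heads of coin $j$.

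The posterior of $\theta_1$ is the $\mathrm{Beta}(s_1+1,n-s_1+1)$ law truncated to $[\frac14,\frac34]$, whatever the value of $\alpha$. Its variance $v_n$ is positive. Since $s_1/n\to\frac12$, the truncation removes exponentially little mass, and $nv_n\to\frac14$ almost surely.

The posterior odds against $W$ are $\alpha\Lambda_n/(1-\alpha)$, where

$$\Lambda_n=\prod_{j=2}^4 2\int_{1/4}^{3/4}(2a)^{s_j}(2-2a)^{n-s_j}\,da.$$

The logarithm of the integrand vanishes at $a=\frac12$, has slope $4s_j-2n$ there, and has second derivative at most $-n$. Each factor is therefore at most $2\sqrt{2\pi/n}\,\exp\{(4s_j-2n)^2/2n\}$. By the law of the iterated logarithm, $(4s_j-2n)^2=O(n\log\log n)$, so $\Lambda_n\le n^{-3/2+o(1)}$ almost surely. Hence $R=\sup_{n\ge0}\Lambda_n/v_n$ is almost surely finite, and it does not depend on $\alpha$.

Keeping only coin 1 and applying Pinsker's inequality gives $G(1,p_n)\ge2v_n$. Mutual information is at most the average divergence from any fixed response distribution (equation A.2). Comparing coin 5 with a coin of bias $\frac34$ thus gives

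$$G(2,p_n)\le\tfrac12(\log3)\,p_n(W^c)\le\frac{\alpha\Lambda_n}{1-\alpha}.$$

On the event $\{\alpha R<2(1-\alpha)\}$ we have $G(2,p_n)<G(1,p_n)$ for all $n$. By induction the strategy then always chooses input 1, so $p_n$ is its actual posterior, and $p_n(W^c)\to0$. The probability of this event tends to one as $\alpha\to0$. ∎

For small $\alpha$ this contradicts both lemma 1 and theorem 1 of Paninski (2005). His sketch argues that testing a rival hypothesis stays attractive while the rival has mass comparable to that near $\theta_0$. Here the rival has far more mass. The truth pays for three extra parameters, so the value of the test falls roughly as $n^{-3/2}$, while refining $\theta_1$ is worth about $1/n$.

## 5 Directions

Under conditions 1 to 8, the normal limit is now equivalent to consistency. It remains to describe the exceptional set in lemma 1. We do not know useful conditions, much weaker than case (b), that make it empty. Rates of convergence are also open to further work, since our counting argument shows only that distant parameters affect a vanishing fraction of the trials.

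## Appendix A: Proofs

We use three standard facts about martingales (Hall & Heyde, 1980).

- A martingale with uniformly bounded increments is $o(n)$ almost surely.
- Along a filtration, $P(A|\mathcal F_n)\to P(A|\mathcal F_\infty)$ almost surely (Lévy's theorem).
- Suppose a vector martingale $S_N$ has uniformly bounded increments, and the average of their conditional covariances tends in probability to a constant matrix $M$. Then $S_N/\sqrt N\Rightarrow\mathcal N(0,M)$ (their corollary 3.1, with the Cramér–Wold device).

The letter $C$ denotes constants that do not depend on $n$, on $x$, or on the radius $r$ introduced below.

**A.1 Bounds on the Information.** Fix an input $x$. Let $E_x$ and $\|\cdot\|_x$ be the expectation and the $L^2$ norm under $p(\cdot|x,\theta_0)$, and put

$$u_\theta(y)=\frac{p(y|x,\theta)}{p(y|x,\theta_0)}.$$

By conditions 1 and 2, $u_\theta$ is uniformly Lipschitz in $\theta$ and takes values in $[1/B,B]$, where $B=e^{L\operatorname{diam}\Theta}$. Taylor's theorem for $a\log a$ shows that $\psi(a,b)=a\log(a/b)-a+b$ satisfies

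$$\frac{(a-b)^2}{2\max(a,b)}\le\psi(a,b)\le\frac{(a-b)^2}{2\min(a,b)}.\tag{A.1}$$

We have $D(\theta|x)=E_x\psi(1,u_\theta)$, so $D(\theta|x)$ and $\|u_\theta-1\|_x^2$ agree within constant factors.

For a distribution $q$, put $\bar u=\int u_\theta\,dq$. Every positive function $v(y)$ satisfies $\int\psi(u_\theta,v)\,dq=\int\psi(u_\theta,\bar u)\,dq+\psi(\bar u,v)$. Therefore

$$G(x,q)=\int E_x\psi(u_\theta,\bar u)\,dq=\min_v\int E_x\psi(u_\theta,v)\,dq.\tag{A.2}$$

If $u_\theta$ takes values in $[1/\beta,\beta]$ on the support of $q$, then A.1 gives

$$\beta^{-1}Q\le G(x,q)\le\beta Q,\qquad Q=\frac14\iint\|u_\theta-u_{\theta'}\|_x^2\,dq(\theta)\,dq(\theta').\tag{A.3}$$

Write $g_n=G(x_{n+1},p_n)=\max_xG(x,p_n)$.

**Lemma 2.** *Under conditions 1, 2, and 4, for each open $U\ni\theta_0$ there are a neighborhood $V$ of $\theta_0$ and a constant $c>0$ such that $g_n\ge c\,p_n(V)\,p_n(U^c)$ for all $n$.*

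**Proof.** By condition 4 and the compactness of $U^c$, there is a finite set $X'$ of inputs for which $\sum_{x\in X'}\|u_\theta-u_{\theta_0}\|_x^2$ is bounded away from zero on $U^c$. By uniform continuity, this remains true when $\theta_0$ is replaced by any $\theta'$ in a small neighborhood $V$. Average the lower bound in A.3 over $X'$, with $\beta=B$. ∎

**A.2 Posterior Consistency.** Define

$$\ell_n(\theta)=\sum_{i=1}^n\log\frac{p(y_i|x_i,\theta)}{p(y_i|x_i,\theta_0)},\qquad Z_n=\int e^{\ell_n}dp_0,\qquad D_n(\theta)=\sum_{i=1}^nD(\theta|x_i).$$

The set of plausible parameters $A_n=\{\theta:e^{\ell_n(\theta)}\ge Z_n/n^2\}$ is compact and nonempty, and $p_n(A_n^c)\le n^{-2}$. Put

$$b_n=\max_{\theta\in A_n}D(\theta|x_{n+1}).$$

Splitting according to $A_n$, we get for every measurable $F\subset\Theta$

$$\int_F\|u_\theta-1\|_{x_{n+1}}^2\,dp_n\le C\big(b_n\,p_n(F)+n^{-2}\big).\tag{A.4}$$

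The next lemma says that few trials can discriminate between $\theta_0$ and a parameter that is still plausible.

**Lemma 3.** *Under conditions 1 to 3, almost surely, $\max_{A_n}D_n=o(n)$ and $\sum_{n\le N}b_n=o(N)$.*

**Proof.** For each $\theta$, the sequence $\ell_n(\theta)+D_n(\theta)$ is a martingale with bounded increments, and its $n$th term is $2Ln$-Lipschitz in $\theta$. Applying the strong law on finite nets gives $\sup_\Theta|\ell_n+D_n|=o(n)$.

For every $\eta>0$ we have $Z_n\ge e^{-L\eta n}p_0\{\rho(\theta,\theta_0)<\eta\}$. Hence $\log Z_n\ge-o(n)$, and so $\ell_n\ge-o(n)$ on $A_n$. This proves the first claim.

For the second, choose $\theta_n\in A_n$ attaining $b_n$, and partition $\Theta$ into finitely many cells of diameter at most $\eta$. Let $J$ be the set of $n\le N$ for which $\theta_n$ lies in a given cell. If $J$ is nonempty, let $k$ be its last element. Since $D(\cdot|x)$ is $L$-Lipschitz and lies in $[0,\log B]$,

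$$\sum_{n\in J}b_n\le\sum_{n\in J}D(\theta_k|x_{n+1})+L\eta|J|\le D_k(\theta_k)+\log B+L\eta|J|.$$

The first claim gives $D_k(\theta_k)=o(N)$. Summing over the cells yields $\sum_{n\le N}b_n\le o(N)+L\eta N$, and $\eta$ is arbitrary. ∎

**Proof of lemma 1.** (a) Fix a countable base of open sets, and for the moment draw $\theta$ from $p_0$. For each basic set $V$, Lévy's theorem gives $p_n(V)\to\xi_V=P(\theta\in V|\mathcal F_\infty)$, where $\mathcal F_\infty$ is generated by all the data. Moreover,

$$P(\theta\in V,\ \xi_V=0)=E[\xi_V1_{\{\xi_V=0\}}]=0.$$

By Fubini's theorem, for $\theta_0$ outside a $p_0$-null set, $p_n(V)$ almost surely has a positive limit for every basic $V\ni\theta_0$.

Fix such a $\theta_0$ that satisfies conditions 3 and 4. Equation A.2 with $v=1$, together with A.1 and A.4, gives $g_n\le C(b_n+n^{-2})$. Thus $\liminf g_n=0$ by lemma 3. For any basic $U\ni\theta_0$, lemma 2 now gives $\liminf p_n(U^c)=0$. Since $p_n(U)$ converges, its limit is one.

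(b) The function $\inf_xD(\cdot|x)$ is Lipschitz. For open $U\ni\theta_0$, it is therefore at least some $c>0$ on $U^c$, and $D_n\ge cn$ there. By lemma 3, eventually $A_n\subset U$, so $p_n(U^c)\le n^{-2}$. ∎

**A.3 The Asymptotic Variance.** Assume conditions 1 to 8. The set $K$ is compact and convex, and $\log\det$ is strictly concave on positive definite matrices, so $M_*$ exists and is unique. After an affine change of coordinates we may take

$$\theta_0=0,\qquad M_*=\mathrm{Id}.$$

Condition 6 permits differentiation of $E_xu_\theta=1$ under the expectation. So the score at 0 has mean zero, and the Hessian at 0 has mean $-I(x)$. By the martingale strong law and condition 6, almost surely,

$$\nabla\ell_n(0)=o(n),\qquad\sup_{|\theta|\le2r}\big\|n^{-1}\nabla^2\ell_n(\theta)+M_n\big\|\le\omega(r)+o(1),\tag{A.5}$$

where $\omega$ is deterministic and $\omega(r)\to0$ as $r\to0$.

We first treat almost sure consistency, leaving consistency in probability to section A.5. Fix a sample path on which the posterior is consistent and on which lemma 3 and A.5 hold. The rest of this section is deterministic.

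Call a quantity $\xi_{n,r}$ *negligible*, and write $\xi=\bar o(1)$, if

$$\lim_{r\to0}\ \limsup_{N\to\infty}\ \frac1N\sum_{n\le N}\min(|\xi_{n,r}|,1)=0.\tag{A.6}$$

For matrices we use the operator norm, and for functions of $\theta$ or $x$ the supremum norm. A quantity is negligible if it is bounded by a function of $r$ that tends to zero, or if for each fixed $r$ its absolute value tends to zero in Cesàro mean. Sums, products, and bounded multiples of negligible quantities are negligible. In proving negligibility, we may ignore the trials on which some negligible quantity exceeds a fixed positive constant.

For small $r$ let $U=\{|\theta|<r\}$. Choose a smooth cutoff $\chi$ with values in $[0,1]$, equal to 1 on $U$, vanishing for $|\theta|\ge2r$, and satisfying $|\nabla\chi|\le C/r$. Define the local posterior by

$$dq_n\propto\chi(\theta)\,e^{\ell_n(\theta)}\,d\theta.$$

Its density with respect to $p_n$ is $(\chi/\pi)/\int(\chi/\pi)\,dp_n$. By consistency and condition 7, this equals $(1+\bar o(1))\chi$. Hence, as measures,

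$$(1-\bar o(1))\,q_n\le p_n\le(1+\bar o(1))\,q_n+1_{U^c}\,p_n.\tag{A.7}$$

Let $m_n$ and $\Sigma_n$ be the mean and covariance of $q_n$, and put

$$t_n=\operatorname{tr}\Sigma_n,\qquad T_n=\Sigma_n/t_n,\qquad\tau_n=1/(nt_n).$$

**Lemma 4.** *We have $\tau_n\le C+\bar o(1)$ and*

$$M_nT_n=\tau_n\,\mathrm{Id}+\bar o(1).\tag{A.8}$$

**Proof.** The derivative of the compactly supported function $\chi e^{\ell_n}(\theta-m_n)$ integrates to zero, so

$$-\int\nabla\ell_n(\theta)(\theta-m_n)^{\mathsf T}dq_n=\mathrm{Id}+\frac{\int\nabla\chi\,(\theta-m_n)^{\mathsf T}e^{\ell_n}\,d\theta}{\int\chi e^{\ell_n}\,d\theta}.$$

The last term has norm at most $Cp_n(U^c)/p_n(U)=\bar o(1)$. On the left we may subtract $\nabla\ell_n(m_n)$ from $\nabla\ell_n(\theta)$, because $\theta-m_n$ has mean zero. By A.5, this difference is $-n(M_n+\bar o(1))(\theta-m_n)$. The left side is therefore $nt_n(M_nT_n+\bar o(1))$, which gives

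$$M_nT_n+\bar o(1)=\tau_n(\mathrm{Id}+\bar o(1)).\tag{A.9}$$

Since $M_nT_n$ is bounded, $\tau_n\le C$ whenever both error terms have norm at most $\frac12$. Both claims follow. ∎

**Lemma 5.** *The chosen inputs satisfy*

$$\operatorname{tr}\big(T_nI(x_{n+1})\big)\ge1-\bar o(1).\tag{A.10}$$

**Proof.** Let $s=\nabla\log p(y|x,0)$. On the ball of radius $2r$, condition 6 gives $u_\theta=1+O(r)$ and $\nabla u_\theta=s+O(r)$. Thus $u_\theta-u_{\theta'}=s^{\mathsf T}(\theta-\theta')+O(r)|\theta-\theta'|$ there. By A.3, uniformly in $x$,

$$G(x,q_n)=\tfrac12t_n\big[\operatorname{tr}(T_nI(x))+O(r)\big].\tag{A.11}$$

Because $\mathrm{Id}\in K$, we have $\sup_x\operatorname{tr}(T_nI(x))\ge\operatorname{tr}T_n=1$. By A.2 and A.7, $G(x,p_n)\ge(1-\bar o(1))G(x,q_n)$. Maximizing over $x$ gives

$$2g_n/t_n\ge1-\bar o(1).\tag{A.12}$$

For an upper bound on $g_n$, take $x=x_{n+1}$ and use $v=\int u_\theta\,dq_n$ in A.2. Put $a_n=\sup_y|v-1|^2$. For fixed $r$, consistency gives $a_n\le C(\int|\theta|\,dq_n)^2\to0$. By A.1, $\psi(u_\theta,v)\le B[(u_\theta-1)^2+a_n]$. Equations A.7 and A.4 then yield

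$$g_n\le(1+\bar o(1))\,G(x_{n+1},q_n)+C(b_n+a_n)\,p_n(U^c)+Cn^{-2}.$$

We claim that the last two terms are $\bar o(1)\,g_n$. By lemma 2,

$$(b_n+a_n)\,p_n(U^c)\le\frac{b_n+a_n}{c\,p_n(V)}\,g_n.$$

Here $c$ and $V$ depend on $r$, but for each fixed $r$ the fraction tends to zero in Cesàro mean, by lemma 3 and consistency. Also $n^{-2}=(\tau_n/n)\,t_n=\bar o(1)\,g_n$, by lemma 4 and A.12. This proves the claim.

Thus $(1-\bar o(1))\,g_n\le G(x_{n+1},q_n)$. Combining this with A.11 and A.12 gives A.10. ∎

We can now show that $M_n\to\mathrm{Id}$. Write $\Phi(M)=(\det M)^{1/d}$, fix $\epsilon>0$, and put

$$H_n=M_n+\epsilon\,\mathrm{Id},\qquad f_n=\Phi(H_n)\ge\epsilon,\qquad z_n=\operatorname{tr}\big(H_n^{-1}I(x_{n+1})\big).$$

Constants may now depend on $\epsilon$.

The eigenvalues of $M_nT_n$ are real and nonnegative, and by A.8 they all equal $\tau_n+\bar o(1)$. Their geometric mean is $\Phi(M_n)\Phi(T_n)\le f_n/d$, because $\operatorname{tr}T_n=1$. So $\tau_n\le f_n/d+\bar o(1)$, and

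$$\|H_nT_n\|\le\|M_nT_n\|+\epsilon\le f_n/d+\epsilon+\bar o(1).$$

The symmetric matrix $H_n^{1/2}T_nH_n^{1/2}$ is similar to $H_nT_n$, so its eigenvalues obey the same bound. Equivalently,

$$T_n\preceq\big(f_n/d+\epsilon+\bar o(1)\big)H_n^{-1}.$$

Inserting this in A.10 gives

$$\frac{f_nz_n}{d}\ge\frac{f_n}{f_n+d\epsilon}-\bar o(1).$$

Next, $(n+1)H_{n+1}\succeq nH_n+I(x_{n+1})$, and $\det(\mathrm{Id}+A)\ge1+\operatorname{tr}A$ for $A\succeq0$. Since $f_n$ and $z_n$ are bounded,

$$(n+1)f_{n+1}-nf_n\ \ge\ nf_n\big[(1+z_n/n)^{1/d}-1\big]\ \ge\ \frac{f_n}{f_n+d\epsilon}-\bar o(1).$$

The left side is nonnegative on every trial. The amount by which it falls short of $f_n/(f_n+d\epsilon)$ therefore lies in $[0,1]$. This shortfall is negligible and does not depend on $r$, so its Cesàro mean tends to zero. Summing over $n$,

$$f_N\ge\frac1N\sum_{n<N}\frac{f_n}{f_n+d\epsilon}-o(1).\tag{A.13}$$

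Thus $\varphi=\liminf f_n$ satisfies $\varphi\ge\varphi/(\varphi+d\epsilon)$. As $\varphi\ge\epsilon>0$, we conclude that $\varphi\ge1-d\epsilon$.

Let $\epsilon\to0$. Since $\Phi$ is uniformly continuous on bounded sets of positive semidefinite matrices, $\liminf\Phi(M_n)\ge1$. The only matrix in the compact set $K$ with $\Phi\ge1$ is $\mathrm{Id}$. Hence $M_n\to\mathrm{Id}$.

**A.4 Asymptotic Normality.** What remains is the classical Laplace argument (see van der Vaart, 1998). Fix a small $r$ such that $\omega(r)\le\frac14$ and $\pi\le2\pi(0)$ on the closed ball $\bar U$. Let $\mu_N$ maximize $\ell_N$ on $\bar U$, and put $S_N=\nabla\ell_N(0)$.

By A.5 and $M_N\to\mathrm{Id}$, eventually $\nabla^2\ell_N\preceq-\frac N2\mathrm{Id}$ on $\bar U$. Then

$$0\le\ell_N(\mu_N)\le S_N^{\mathsf T}\mu_N-\tfrac N4|\mu_N|^2,$$

so $|\mu_N|\le4|S_N|/N\to0$. Hence $\mu_N$ is eventually an interior point, and $\nabla\ell_N(\mu_N)=0$.

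Under $p_N(\cdot|U)$, the density of $h=\sqrt N(\theta-\mu_N)$ is proportional to

$$1_U(\theta)\,\frac{\pi(\theta)}{\pi(0)}\,e^{\ell_N(\theta)-\ell_N(\mu_N)},\qquad\theta=\mu_N+h/\sqrt N.$$

This function is at most $2e^{-|h|^2/4}$, and by A.5 it tends to $e^{-|h|^2/2}$ for each $h$. Dominated convergence gives convergence in $L^1$, also after normalization. Since $p_N(U)\to1$, this proves 2.1.

Finally, $\nabla\ell_N(\mu_N)=0$ and A.5 give

$$S_N/\sqrt N=(\mathrm{Id}+o(1))\sqrt N\,\mu_N.\tag{A.14}$$

The martingale $S_N$ has bounded increments, whose conditional covariances average to $M_N\to\mathrm{Id}$. The martingale central limit theorem and Slutsky's lemma give 2.2.

**A.5 Consistency in Probability.** Suppose now that the posterior is consistent only in probability. Put an expectation in front of the average in A.6. The rules for negligible quantities remain valid, with limits in $n$ taken in probability. Lemma 3 and equation A.5 did not use consistency. Section A.3 used it only to send $p_n(U^c)$, $p_n(V^c)$, and $a_n$ to zero for fixed $r$, and these limits now hold in probability. So lemmas 4 and 5 stand, and A.13 holds with an error that tends to zero in probability.

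Define $\varphi$ as the supremum of the numbers $a$ for which $P(f_n<a)\to0$. Again $\varphi\ge\epsilon$, and A.13 gives $\varphi\ge\varphi/(\varphi+d\epsilon)$. It follows as before that $M_n\to\mathrm{Id}$ in probability.

Every subsequence now has a further subsequence along which $M_N\to\mathrm{Id}$ and $p_N(U)\to1$ almost surely. The pathwise argument of section A.4 applies along it. Thus 2.1 and A.14 hold in probability, and 2.2 follows as before. This completes the proof of theorem 1. ∎

## References

Doob, J. L. (1949). Application of the theory of martingales. In *Le calcul des probabilités et ses applications* (pp. 23–27). Paris: CNRS.

Freise, F., Gaffke, N., & Schwabe, R. (2021). The adaptive Wynn algorithm in generalized linear models with univariate response. *Annals of Statistics*, *49*, 702–722.

Gill, R. D., & Levit, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, *1*, 59–79.

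Hall, P., & Heyde, C. C. (1980). *Martingale limit theory and its application*. New York: Academic Press.

Kontsevich, L., & Tyler, C. (1999). Bayesian adaptive estimation of psychometric slope and threshold. *Vision Research*, *39*, 2729–2737.

Kujala, J. V. (2016). Asymptotic optimality of myopic information-based strategies for Bayesian adaptive estimation. *Bernoulli*, *22*, 615–651.

Li, X., & Zhao, H. (2024). *Globally-optimal greedy experiment selection for active sequential estimation*. arXiv:2402.08602.

Lindley, D. V. (1956). On a measure of the information provided by an experiment. *Annals of Mathematical Statistics*, *27*, 986–1005.

MacKay, D. J. C. (1992). Information-based objective functions for active data selection. *Neural Computation*, *4*, 590–604.

Paninski, L. (2005). Asymptotic theory of information-theoretic experimental design. *Neural Computation*, *17*, 1480–1507.

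Pronzato, L. (2010). One-step ahead adaptive D-optimal design on a finite design space is asymptotically optimal. *Metrika*, *71*, 219–238.

Russo, D., & Van Roy, B. (2013). Eluder dimension and the sample complexity of optimistic exploration. In *Advances in neural information processing systems, 26*.

van der Vaart, A. W. (1998). *Asymptotic statistics*. Cambridge: Cambridge University Press.

Wynn, H. P. (1970). The sequential generation of D-optimum experimental designs. *Annals of Mathematical Statistics*, *41*, 1655–1664.
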